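\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}[prop]{Theorem}
\newtheorem{lem}[prop]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[prop]{Remark}
\numberwithin{equation}{section}

\newcommand\E{\mathbb{E}}
\newcommand\Pb{\mathbb{P}}
\newcommand\Z{\mathbb{Z}}
\newcommand\Ac{\mathcal{A}}
\newcommand\Cc{\mathcal{C}}
\newcommand\Dc{\mathcal{D}}
\newcommand\Fc{\mathcal{F}}
\newcommand\Oc{\mathcal{O}}
\newcommand\gf{\mathfrak{g}}
\newcommand\ind{\mathbf{1}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Travelling waves in homogeneous car-sharing systems with reservation: the optimal fleet can be unstable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the mean-field model of \emph{Autolib'} with finite capacity $K$, a user books a parking space when taking a car, destinations are uniform, and the number of cars per station determines a unique product-form equilibrium. The same law remains an equilibrium in every translation-invariant city with the same request rate and mean trip duration. We ask whether it still describes the thermodynamical limit there, and show that it need not, although all durations are exponential. At the fleet size which maximizes the throughput, we compute the diffusion coefficient of long density waves and find that it can be negative. At this fleet size, for every finite $K$ and every load, we construct a ring of identical districts in which the product form is unstable and a stable wave travels around the ring. The stationary law of the finite network then gives exponentially small mass to a neighbourhood of the product form, and stations are not asymptotically independent. We also prove that, in any city with irreducible demand, the fleet size determines the equilibrium if the demand is reversible or if mean durations depend only on the destination. Without these assumptions, uniqueness can fail in a translation-invariant city for fleets slightly above the optimum.
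\end{abstract}

\section{Introduction}\label{sec:intro}

This paper concerns the thermodynamical limit of station-based car-sharing systems in which parking spaces are booked. The model was introduced by Bourdais and Fricker \cite{BF}, who proved that its mean-field equations have a unique equilibrium (see also \cite{BFM}). Fayolle and Fricker \cite{FF} study these equations as functions of time. They view the network as a Jackson network with blocking, and show how an intrinsic conservation law selects one member of a curve of product-form laws. Convergence to this law is the main subject of \cite{FF} for infinite capacity. For finite capacity (their Model~3) it is stated with a sketch of proof.

In these works a trip ends at a uniformly chosen station, and its duration does not depend on its endpoints. The product form needs much less. It is an equilibrium as soon as the city looks the same from every station, and it depends on the geometry only through the load. It is therefore natural to ask \emph{whether the geometry of a homogeneous city can be ignored in the thermodynamical limit}.

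For neighbouring models the answer is yes. With infinite capacities the finite network has a product-form law for any routing \cite{BCMP}. Fricker and Tibi \cite{FT} obtain a product form, and asymptotic independence of the stations, for finite capacities without reservation, with rerouting and route-dependent durations. Also without reservation, Mohamed \cite{Moh} finds a unique stationary point in a model where durations grow with distance. We prove that with reservation the answer is no, for every finite capacity and every load, and that the failure occurs at the fleet size recommended by the mean-field analysis.

Multiple equilibria are known for loss networks with alternative routing \cite{GHK} or with several classes \cite{AFRT}. Rybko, Shlosman and Vladimirov \cite{RSV} found oscillations in a closed network with priorities. Our cars are identical, and there are neither priorities nor rerouting. The waves we obtain resemble the jams of car-following models on a ring \cite{Bando,GSW}, which also arise from a Hopf bifurcation. Our results do not contradict \cite{FF}, and do not settle global convergence for uniform routing.

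\subsection{A particle model with districts}\label{sec:model}

A \emph{city} is a set $\mathcal X$ of $n$ districts, together with an irreducible matrix of request rates $\lambda_{xy}\ge0$ and mean durations $\tau_{xy}>0$. Each district has $N$ stations of capacity $K$, where $1\le K<\infty$. There are $M_N$ cars, and $M_N/(nN)\to U\in(0,K)$ as $N\to\infty$.

At each station of district $x$, requests for a uniformly chosen station of district $y$ arrive at rate $\lambda_{xy}$. A request is lost unless the origin has a car and the destination has a free space. Otherwise the car leaves and the space is reserved. After an exponential time of mean $\tau_{xy}$, the car is parked there. For $n=1$ this is Model~3 of \cite{FF}.

The city is \emph{homogeneous} if $\mathcal X$ is an abelian group, $\lambda_{xy}=\lambda_{y-x}$ and $\tau_{xy}=\tau_{y-x}$. Its total request rate $\lambda$, load $\rho$ and mean duration $1/\mu$ are then given by
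\[
\lambda=\sum_r\lambda_r,\qquad \rho=\frac\lambda\mu=\sum_r\lambda_r\tau_r .
\]
We write $w_r=\lambda_r\tau_r/\rho$ for the share of the load due to trips with displacement $r$.

\subsection{A queueing description of a station}\label{sec:station}

Let $F$, $R$ and $V$ be the numbers of free spaces, reserved spaces and cars at a station, so that $F+R+V=K$. When the rest of the city is frozen, the $K$ spaces circulate in a closed Jackson network. They pass from a single server ($F$) to infinite-server nodes ($R$), then to another single server ($V$). The stationary law of $(R,V)$ has the form
\begin{equation}\label{eq:pf}
\Pb_K(R=j,V=k)=\frac1{Z_K}\frac{p^j}{j!}\,q^k,\qquad j+k\le K,
\end{equation}
with $p,q>0$. Putting $C=C_K(p,q)=Z_{K-1}/Z_K$, we have
\[
\Pb_K(F>0)=C,\qquad \Pb_K(V>0)=qC,\qquad \E_KR=pC .
\]
The response of a station is governed by three numbers, computed at fixed $(p,q)$:
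\[
\varepsilon_F=\E_KF-\E_{K-1}F,\quad
\varepsilon_R=\E_KR-\E_{K-1}R,\quad
\varepsilon_V=\E_KV-\E_{K-1}V .
\]
They add up to $1$, and differentiation of $\log Z_K$ gives
\begin{equation}\label{eq:elast}
\mathrm d\log C=-\varepsilon_R\,\mathrm d\log p-\varepsilon_V\,\mathrm d\log q .
\end{equation}
By Lemma~\ref{lem:A}, all three are positive, and $\E_K(R+V)$ has positive derivatives in $p$ and $q$.

\subsection{Main outcomes}
\begin{itemize}
\item Section~\ref{sec:limit} gives the mean-field equations, identifies the optimal fleet $U^*$, and states the main theorem. At $U=U^*$, it provides an explicit instability criterion, and ring cities with a stable wave and without propagation of chaos at stationarity.
\item Section~\ref{sec:proof} proves this theorem. The main step is to determine the direction of a Hopf bifurcation for all $K$ and $\rho$ at once.
\item Section~\ref{sec:unique} gives two classes of cities, not necessarily homogeneous, in which $U$ determines the equilibrium. It also gives homogeneous cities in which it does not.
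\item The Appendix collects the monotonicity properties of \eqref{eq:pf}.
\end{itemize}

\section{Thermodynamical limit in a city with districts}\label{sec:limit}

\subsection{Mean-field equations and their equilibria}

We sort the reservations at a station by the mean duration of their trips. The state of a station is thus $(\mathbf j,k)$, with $\mathbf j=(j_\tau)$, $R=\sum_\tau j_\tau$ and $V=k$. Let $\vec\alpha^N(t)=(\alpha^N_y(t))_{y\in\mathcal X}$ be the empirical laws of these states in the districts. For a family $\vec\alpha$ of laws, set
\[
c_y=\alpha_y(F>0),\quad d_y=\alpha_y(V>0),\quad
a_y=\sum_x\lambda_{xy}d_x,\quad b_y=\sum_z\lambda_{yz}c_z .
\]
The mean-field equations are
\begin{equation}\label{eq:mf}
\frac{d\alpha_y}{dt}=\alpha_yL_y,\qquad y\in\mathcal X,
\end{equation}
where the generator $L_y$ has the transitions
\[
(\mathbf j,k)\longrightarrow
\begin{cases}
(\mathbf j+e_{\tau_{xy}},k)&\text{at rate }\lambda_{xy}d_x\ind_{\{F>0\}},\text{ for each }x,\\
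(\mathbf j-e_\tau,k+1)&\text{at rate }j_\tau/\tau,\text{ for each }\tau,\\
(\mathbf j,k-1)&\text{at rate }b_y\ind_{\{k>0\}} .
\end{cases}
\]
This is a polynomial differential system on a product of simplices. We denote its flow by $\phi_t$. The process $\vec\alpha^N$ is a density-dependent Markov chain, up to $\Oc(1)$ terms in its rates. Hence (see e.g.\ \cite{DN}), for all $t_0,\delta>0$ there is $\kappa>0$ such that, for large $N$ and every initial state,
\begin{equation}\label{eq:kurtz}
\Pb\Bigl(\sup_{t\le t_0}\bigl|\vec\alpha^N(t)-\phi_t(\vec\alpha^N(0))\bigr|>\delta\Bigr)\le e^{-\kappa N}.
\end{equation}
By irreducibility of the demand, every state without reservations can be reached from any state. So $\vec\alpha^N$ has a unique stationary law $\Pi^N$.

The mean occupancy $u_y=\langle\alpha_y,R+V\rangle$ satisfies
\begin{equation}\label{eq:mass}
\frac{du_y}{dt}=a_yc_y-b_yd_y ,
\end{equation}
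and the right-hand sides add up to zero. We therefore consider \eqref{eq:mf} on the forward invariant set $\Lambda_U=\{\vec\alpha:\ n^{-1}\sum_yu_y=U\}$. Stability is always understood within $\Lambda_U$.

\begin{prop}\label{prop:eq}
The equilibria in $\Lambda_U$ correspond bijectively to the positive solutions $(c,d)$ of
\begin{equation}\label{eq:equil}
a_yc_y=b_yd_y,\qquad c_y=C(p_y,q_y),\qquad
\frac1n\sum_y\E_K^{p_y,q_y}(R+V)=U,
\end{equation}
where $p_y=\sum_x\lambda_{xy}\tau_{xy}d_x$ and $q_y=d_y/c_y$. In district $y$, the law of $(R,V)$ is \eqref{eq:pf} with parameters $(p_y,q_y)$.
\end{prop}

\begin{proof}
At an equilibrium, $a_yc_y=\sum_\tau\langle\alpha_y,j_\tau\rangle/\tau=b_yd_y$. If $d_y=0$, the stations of $y$ have neither cars nor reservations, so $c_y=1$ and $a_y=0$. By irreducibility all districts are empty, and $U=0$. Similarly, $c_y=0$ gives $d_y=1$ and $b_y=0$, and then $U=K$. Hence $c$ and $d$ are positive.

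The invariant law of $L_y$ is then the product form of Section~\ref{sec:station}, with $p=p_y$ and $q=a_y/b_y=q_y$. This gives \eqref{eq:equil}. Conversely, the product forms built from a solution of \eqref{eq:equil} reproduce the given $c$ and $d$, so they form an equilibrium.
\end{proof}

In a homogeneous city, the equilibria which do not depend on the district are thus given by
\[
p=\rho\,qC(p,q),\qquad \E_K(R+V)=U .
\]
These are the equations of \cite{BF} and \cite[Theorem~4.2]{FF}, whatever the geometry. They have a unique solution. We call the corresponding $\vec\pi$ the \emph{uniform equilibrium}. Its throughput is $\lambda cd$ trips per station and per unit of time.

\begin{prop}\label{prop:opt}
As a function of $U$, the throughput of $\vec\pi$ has a unique maximum, at the fleet size $U^*=U^*(K,\rho)$ for which $q=1$. If $K\ge2$, then $U^*$ is also the unique minimizer of $\Pb_K(V=0\text{ or }F=0)$.
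\end{prop}

The proof is in the Appendix. The second assertion is Conjecture~1 of \cite{BF}, where $q=1$ is shown to be a local extremum.

\subsection{Results}

Let $\varepsilon$ be the value of $\varepsilon_R$ at the optimal fleet, where $\varepsilon_F=\varepsilon_V=(1-\varepsilon)/2$. Put
\[
\sigma=\sigma(K,\rho)=\frac{2\varepsilon}{1+\varepsilon}\in(0,1).
\]

\begin{thm}\label{thm:main}
Let $1\le K<\infty$, $\lambda,\mu>0$ and $U=U^*(K,\lambda/\mu)$.
\begin{enumerate}
\item[(i)] Consider the homogeneous cities on $(\Z/n\Z)^D$ defined by a fixed finite family $(\lambda_r,\tau_r)$, $r\in\Z^D$, with request rate $\lambda$ and mean duration $1/\mu$. Fix $\mathbf e\in\Z^D\setminus\{0\}$. Let $(X,Y)$ equal $(\mathbf e\cdot r,\tau_r)$ with probability $\lambda_r/\lambda$, and set
\begin{equation}\label{eq:D}
\Dc=\E X^2-\sigma\,\E X\,\frac{\E[XY]}{\E Y}.
\end{equation}
On perturbations proportional to $e^{i\theta\,\mathbf e\cdot x}$, the linearization of \eqref{eq:mf} at $\vec\pi$ has an eigenvalue
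\[
s(\theta)=-\chi\,\Dc\,\theta^2+\Oc(\theta^3),\qquad\theta\to0,
\]
where $\chi=\lambda cd\,\partial_U\log d>0$ depends only on $K,\lambda,\mu$. In particular, if $\Dc<0$, then $\vec\pi$ is linearly unstable for all large $n$.

\item[(ii)] Let $m>1/\sigma$ be an integer. For every large enough $n$, there is a homogeneous city on $\Z/n\Z$, with request rate $\lambda$, mean duration $1/\mu$ and only the displacements $0$, $1$ and $m$, in which $\vec\pi$ is linearly unstable and \eqref{eq:mf} has a non-constant, exponentially stable periodic orbit $\Cc$. If $T$ is its period, then on $\Cc$
\begin{equation}\label{eq:wave}
\alpha_{x+1}(t)=\alpha_x(t-T/n).
\end{equation}
Moreover, some solution tends to $\vec\pi$ as $t\to-\infty$ and to $\Cc$ as $t\to+\infty$.

\item[(iii)] For each city constructed in (ii), there are $\delta,\kappa>0$ such that, for large $N$,
\[
\Pi^N\bigl(|\vec\alpha-\vec\pi|\le\delta\bigr)\le e^{-\kappa N}.
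\]
No subsequence of $(\Pi^N)$ converges to a Dirac mass. Consequently, two stations of the same district are not asymptotically independent in the stationary regime.
\end{enumerate}
\end{thm}

Informally, an excess of cars in one district sends long-lasting reservations downstream. These lock parking spaces and create a bottleneck for short trips, and cars pile up behind it. At the optimal fleet the throughput is stationary with respect to the density, so a weak bottleneck causes a large pile-up.

\begin{rem}\label{rem:D}
Suppose $\E X^2>0$. Since $\sigma<1$, we have $\Dc>0$ if $\E X=0$, or if $X$ and $Y$ are uncorrelated. Negative diffusion thus needs both a net circulation and a correlation between displacement and duration.

It is compatible with driving at constant speed in the plane. Let the displacement be $(1,0)$ with probability $1-m^{-2}$, and $(m,L)$ or $(m,L+1)$ with probability $m^{-2}/2$ each. Take $\tau_r$ proportional to the Euclidean length of $r$, and $\mathbf e=(1,0)$. Then $\E X^2\le2$, $\E X\ge1$, and $\E[XY]/\E Y\to m$ as $L\to\infty$. So $\Dc<0$ when $m>2/\sigma$ and $L$ is large.
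\end{rem}

\begin{rem}
The cities in (ii) are obtained by perturbation, with frequent and brief trips to the next district. We give no numerical bounds on their parameters. We do not claim that $\Cc$ is the only attractor.
\end{rem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Point (i) is proved in Section~\ref{sec:long}. For (ii), we derive a reduced system in which short trips are infinitely fast (Section~\ref{sec:reduced}). We show that it has a supercritical Hopf bifurcation (Sections~\ref{sec:spectrum} and~\ref{sec:hopf}), and then return to \eqref{eq:mf} (Section~\ref{sec:back}). Point (iii) is proved in Section~\ref{sec:stat}.

\subsection{Subsidiary equations for long waves}\label{sec:long}

Perturb the law in district $x$ by $\xi e^{i\theta\,\mathbf e\cdot x}$, where the entries of $\xi$ add up to zero. The linearized system reads $\dot\xi=\xi\mathcal B(\theta)$, with $\mathcal B$ analytic in $\theta$ and independent of $n$. Put
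\begin{gather*}
\hat c=\xi(F>0)/c,\qquad \hat d=\xi(V>0)/d,\qquad \hat u=\langle\xi,R+V\rangle,\\
\hat w(\theta)=\sum_rw_re^{-i\theta\,\mathbf e\cdot r},\qquad
\Delta(\theta)=\sum_r\lambda_r\bigl(1-e^{-i\theta\,\mathbf e\cdot r}\bigr).
\end{gather*}
Let $\xi$ be an eigenvector with eigenvalue $s$. From \eqref{eq:mass},
\begin{equation}\label{eq:lin1}
s\,\hat u=cd\,\bigl(\overline\Delta\,\hat c-\Delta\,\hat d\bigr).
\end{equation}
The eigenvalue equation is $s\xi=\xi L+\pi L'$. Here $L$ is the generator at equilibrium, and its variation $L'$ is linear in $(\hat c,\hat d)$. On vectors with zero sum $L$ is invertible, and $-\pi L'L^{-1}$ is the variation of its invariant law. So $\xi$ is a variation of the product form, up to an error $\Oc(|s||\xi|)$. The relative variation of $p$ is $\hat w\hat d$. That of $q$ is $\hat d-\hat c$, up to the same error. By \eqref{eq:elast},
\begin{equation}\label{eq:lin2}
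(\varepsilon_F+\varepsilon_R)\,\hat c+(\varepsilon_V+\varepsilon_R\hat w)\,\hat d=\Oc(|s||\xi|).
\end{equation}

At $\theta=0$, a null vector is determined by $(\hat c,\hat d)$, which satisfies \eqref{eq:lin2} with $s=0$. The kernel is therefore spanned by $\partial_U\pi$, for which $\hat u=1$. By mass conservation, $\hat u$ vanishes on the range of $\mathcal B(0)$. So $0$ is an algebraically simple eigenvalue. It continues to an analytic eigenvalue $s(\theta)=\Oc(\theta)$, with an analytic eigenvector normalized by $\hat u=1$. At $\theta=0$ we have $\hat d=\partial_U\log d$, which is positive (see the Appendix).

At $U^*$, equations \eqref{eq:lin2} and \eqref{eq:lin1} become
\begin{align*}
\hat c+\hat d&=i\theta\sigma\,\frac{\E[XY]}{\E Y}\,\hat d+\Oc(\theta^2+|s|),\\
s&=\lambda cd\Bigl(-i\theta\,\E X\,(\hat c+\hat d)+\frac{\theta^2}2\,\E X^2\,(\hat c-\hat d)\Bigr)+\Oc(\theta^3).
\end{align*}
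They show first that $s=\Oc(\theta^2)$, and then that $s=-\chi\Dc\theta^2+\Oc(\theta^3)$. Taking $\theta=2\pi/n$ completes the proof of (i).

\subsection{A reduced system on the ring}\label{sec:reduced}

Fix $m>1/\sigma$, so that $m\ge2$. A change of the unit of time preserves $\rho$ and gives $\lambda$ any prescribed value. It is thus enough to find a city with load $\rho$. For $\eta\in(0,1)$, $\Omega$ large and $\tau_1$ small, take
\begin{equation}\label{eq:city}
\lambda_1=\Omega,\quad\lambda_0=(1-\eta)(\rho-\Omega\tau_1),\quad
\lambda_m=\eta(\rho-\Omega\tau_1),\quad\tau_0=\tau_m=1 .
\end{equation}
We call the trips with displacement $1$ \emph{hops}, and the other trips \emph{slow}. We let $\tau_1\to0$ and then $\Omega\to\infty$, using the following result.

\paragraph{Fenichel's theorem \cite{Fen}.}
Consider a smooth system $\dot{\mathbf x}=\varsigma^{-1}\mathbf F_0(\mathbf x)+\mathbf F_1(\mathbf x,\varsigma)$. Let $\mathcal M$ be a compact piece of a manifold of zeros of $\mathbf F_0$, along which $D\mathbf F_0$ has $\operatorname{codim}\mathcal M$ eigenvalues with negative real part. The \emph{reduced field} is the projection of $\mathbf F_1(\cdot,0)$ on $T\mathcal M$ along the range of $D\mathbf F_0$. For small $\varsigma>0$ there is a locally invariant manifold close to $\mathcal M$. It attracts nearby orbits at a rate of order $1/\varsigma$, and contains the orbits which stay near a given compact part of the interior of $\mathcal M$ for all $t\in\mathbb R$. The vector field on it converges in $C^1$ to the reduced field as $\varsigma\to0$.

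\subsubsection{Instantaneous hops}

Write the state of a station as $(j,j',k)$, where $j$ counts slow reservations and $j'$ counts reservations for hops. Take $\varsigma=\tau_1$. The fast field is linear, and turns each reservation for a hop into a car. It preserves the law of $(j,j'+k)$, vanishes when $j'=0$ almost surely, and has its other eigenvalues in $\{-1,\dots,-K\}$. In the reduced system, a station has state $(j,k)$, and hops bring it cars at rate $\Omega d_{x-1}\ind_{\{F>0\}}$.

\subsubsection{Infinitely frequent hops}

In the latter system, take $\varsigma=1/\Omega$. In district $x$, the fast field moves $k$ up at rate $d_{x-1}$ and down at rate $c_{x+1}$, within $\{0,\dots,K-j\}$. It preserves the law $\nu_x$ of $j$.

Fix $\nu=(\nu_x)$ and use the coordinates $Q_{x,j,k}=\sum_{k'\ge k}\alpha_x(j,k')$, for $1\le k\le K-j$. With $Q_{x,j,0}=\nu_x(j)$ and $Q_{x,j,K-j+1}=0$, the fast system is
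\begin{gather*}
\dot Q_{x,j,k}=d_{x-1}(Q_{x,j,k-1}-Q_{x,j,k})-c_{x+1}(Q_{x,j,k}-Q_{x,j,k+1}),\\
d_x=\sum_{j<K}Q_{x,j,1},\qquad c_x=\sum_{j<K}\bigl(\nu_x(j)-Q_{x,j,K-j}\bigr).
\end{gather*}
Near $\vec\pi$, its Jacobian is irreducible with nonnegative off-diagonal entries, and $\sum Q_{x,j,k}$ is conserved. The Jacobian is thus the transpose of an irreducible Markov generator. Once the total mass is fixed, all its eigenvalues have negative real part. Hence, near $\vec\pi$, the zeros of the fast field in $\Lambda_{U^*}$ form a graph over $\nu$ to which Fenichel's theorem applies. As $\nu$ is conserved by the fast field, the reduced field is the slow drift of $\nu$.

On this graph, the law of $k$ given $j$ is truncated geometric with a ratio $q_x=e^{2h_x}$, and the current $J=d_{x-1}c_x$ does not depend on $x$. Introduce
\[
B_j(H)=\frac{\sinh\bigl((K-j)\sqrt H\bigr)}{\sinh\bigl((K-j+1)\sqrt H\bigr)},\qquad
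g_x=\sum_j\nu_x(j)B_j(h_x^2).
\]
The function $B_j$ is analytic near $0$, with $B_j(0)=(K-j)/(K-j+1)$. Given $j$, a station has a free space with probability $e^{-h_x}B_j(h_x^2)$. Therefore
\[
c_x=g_xe^{-h_x},\qquad d_x=g_xe^{h_x},\qquad d_{x-1}/d_x=J/g_x^2 .
\]
Slow requests reach a station of district $x$ at rate $\rho\bigl((1-\eta)d_x+\eta d_{x-m}\bigr)$. Let $G[\beta,H]$ be the generator on $\{0,\dots,K\}$ with birth rates $\beta B_j(H)$ and death rates $j$. The reduced system is then
\begin{gather}
\frac{d\nu_x}{dt}=\nu_xG[\beta_x,h_x^2],\qquad
\beta_x=\rho g_x\Bigl(1-\eta+\eta\prod_{l=0}^{m-1}\frac J{g_{x-l}^2}\Bigr),\label{eq:Ra}\\
h_x-h_{x-1}=\log\frac{g_xg_{x-1}}J,\label{eq:Rb}\\
\frac1n\sum_xu(\nu_x,h_x)=U^*.\label{eq:Rc}
\end{gather}
Here $u(\nu_x,h_x)$ is the mean occupancy, and $\partial_hu>0$.

For every $\eta$, the uniform equilibrium corresponds to $\nu_x=\nu^*$, $h_x=0$, $g_x=g_*$, $J=g_*^2$ and $\beta_x=\beta_*=\rho g_*$. Near this point, \eqref{eq:Rb} and \eqref{eq:Rc} determine $(h,J)$ as an analytic function of $\nu$. Indeed, to first order, the sum of \eqref{eq:Rb} over $x$ gives $J$, then \eqref{eq:Rb} gives $h$ up to a constant, and \eqref{eq:Rc} fixes the constant.

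Two features of this system drive the proof. Equation \eqref{eq:Ra} contains $h$ only through its square. Equation \eqref{eq:Rb} amplifies a wave of frequency $\theta$ by a factor of order $1/\theta$.

\subsection{The spectrum of the reduced system}\label{sec:spectrum}

Write $\nu_x=\nu^*(1+\varphi_x)$, where $\varphi_x$ lies in the space $\mathcal E$ of centred functions in $L^2(\nu^*)$. Let $G=G[\beta_*,0]$, which is self-adjoint on $\mathcal E$. Put
\[
\iota(j)=j,\qquad \psi=-G\iota=\iota-\beta_*B(0),\qquad
S(\varphi)=\frac1{g_*}\sum_j\nu^*(j)\varphi(j)B_j(0).
\]
The first-order variation of $\log g_x$ is $S(\varphi_x)$. By detailed balance, a variation $v$ of $\log\beta_x$ adds $v\psi$ to $\dot\varphi_x$. By \eqref{eq:Rb}, the variation of $\log J$ is $\frac2n\sum_xS(\varphi_x)$.

Hence, on a mode $\varphi_x=\varphi e^{i\theta x}$ with $\theta\in\frac{2\pi}n\Z\setminus2\pi\Z$, the linearized system is $\dot\varphi=\Ac(\Xi(\theta,\eta))\varphi$, where
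\begin{equation}\label{eq:A}
\Ac(\Xi)\varphi=G\varphi+(1-\Xi)S(\varphi)\psi,\qquad
\Xi(\theta,\eta)=2\eta\sum_{l=0}^{m-1}e^{-il\theta}.
\end{equation}
On the uniform mode, the variation of $J$ cancels that of the $g_{x-l}$ in the product in \eqref{eq:Ra}, and the matrix is $\Ac(0)$.

\begin{lem}\label{lem:spec}
Let $\Xi_0=1+1/\varepsilon=2/\sigma$.
\begin{itemize}
\item[(a)] If $\re\Xi<\Xi_0$, all eigenvalues of $\Ac(\Xi)$ have negative real part.
\item[(b)] For $\Xi$ near $\Xi_0$, the same holds except for one simple eigenvalue $\Psi(\Xi)$. It is analytic, real for real $\Xi$, and satisfies $\Psi(\Xi_0)=0$, $\Psi'(\Xi_0)>0$ and $\Psi''(\Xi_0)\ge0$. Its eigenvector $\mathbf v$ can be normalized by $S(\mathbf v)=1$.
\end{itemize}
\end{lem}

\begin{proof}
Let $-\kappa_i$ be the eigenvalues of $G$ on $\mathcal E$, with orthonormal eigenfunctions $f_i$. We first check that $\kappa_i>1$. Write $\mathsf b_j=\beta_*B_j(0)$, which decreases strictly to $\mathsf b_K=0$. The increments $\nabla_j=f_i(j+1)-f_i(j)$, $0\le j<K$, satisfy
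\[
-\kappa_i\nabla_j=\mathsf b_{j+1}(\nabla_{j+1}-\nabla_j)+j(\nabla_{j-1}-\nabla_j)-(1+\mathsf b_j-\mathsf b_{j+1})\nabla_j .
\]
After changing the sign of $f_i$ if necessary, $\max_j\nabla_j>0$. At a point of maximum we get $\kappa_i\ge1+\mathsf b_j-\mathsf b_{j+1}>1$.

Since $\beta_*B(0)=(G+1)\iota$, the function
\[
\Gamma(s)=-S\bigl((s-G)^{-1}\psi\bigr)
=\frac1{\beta_*g_*}\sum_i\frac{\kappa_i(\kappa_i-1)\langle\iota,f_i\rangle^2}{s+\kappa_i}
\]
has nonnegative coefficients. The invariant law of $G[\beta,h^2]$ is the law of $R$ under \eqref{eq:pf} with $p=\beta e^h$ and $q=e^{2h}$. For this law, $g$ equals
\begin{equation}\label{eq:gf}
\gf(\beta,h)=e^hC(\beta e^h,e^{2h}).
\end{equation}
Now $-\Gamma(0)$ is the stationary response of $\log g$ to $\log\beta$. So \eqref{eq:elast} gives $\Gamma(0)=\varepsilon$.

As $\Ac(\Xi)$ is a rank-one perturbation of $G$,
\[
\det(s-\Ac(\Xi))=\det(s-G)\,\bigl(1+(1-\Xi)\Gamma(s)\bigr).
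\]
Let $\re s\ge0$. Then $\Gamma(s)/\varepsilon$ is a convex combination of the numbers $\kappa_i/(s+\kappa_i)$. These have positive real part and lie in the disc $|\zeta-\frac12|\le\frac12$, which apart from $0$ is the set $\{\re(1/\zeta)\ge1\}$. Thus $\Phi=1+1/\Gamma$ satisfies $\re\Phi(s)\ge\Phi(0)=\Xi_0$. Since $1$ is an extreme point of the disc, $\Phi(s)=\Xi_0$ only for $s=0$.

The eigenvalues with $\re s\ge0$ are the roots of $\Phi(s)=\Xi$, with their multiplicities. This proves (a). Moreover $\Phi'(0)>0$, and the Cauchy--Schwarz inequality gives
\[
\Phi''(0)=\frac{2\Gamma'(0)^2-\Gamma(0)\Gamma''(0)}{\Gamma(0)^3}\le0 .
\]
So (b) holds, with $\Psi$ the local inverse of $\Phi$ and $\mathbf v=-(s-G)^{-1}\psi/\Gamma(s)$ at $s=\Psi(\Xi)$.
\end{proof}

Let $\eta_0=1/(\sigma m)\in(0,1)$, so that $\Xi(0,\eta_0)=\Xi_0$. Near $(0,\eta_0)$, the eigenvalue $s(\theta,\eta)=\Psi(\Xi(\theta,\eta))$ has the expansion
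\begin{equation}\label{eq:s}
s(\theta,\eta)=\gamma_1(\eta-\eta_0)-i\gamma_2\theta-\gamma_3\theta^2
+\Oc\bigl(|\theta|^3+|\theta||\eta-\eta_0|+|\eta-\eta_0|^2\bigr).
\end{equation}
With $m_1=\sum_{l=0}^{m-1}l$, $m_2=\sum_{l=0}^{m-1}l^2$ and derivatives taken at $\Xi_0$, the constants are
\[
\gamma_1=2m\Psi',\qquad\gamma_2=2\eta_0m_1\Psi',\qquad
\gamma_3=\eta_0m_2\Psi'+2\eta_0^2m_1^2\Psi'' .
\]
All three are positive.

The function $\re s$ is even in $\theta$, hence analytic in $(\theta^2,\eta)$. On a small box $|\theta|\le\theta_0$, $|\eta-\eta_0|\le\eta'$, it has a negative derivative in $\theta^2$ and a positive derivative in $\eta$. For $\theta_0\le|\theta|\le\pi$ we have $\re\Xi\le2\eta(m-1+\cos\theta_0)$, which is less than $\Xi_0$ if $\eta'$ is small enough.

Consequently, for all large $n$ there is $\eta_n$ such that $\re s(2\pi/n,\eta_n)=0$, and
\begin{equation}\label{eq:etan}
\gamma_1(\eta_n-\eta_0)=\gamma_3(2\pi/n)^2+\Oc(n^{-4}).
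\end{equation}
As $\eta$ increases through $\eta_n$, the modes $\pm2\pi/n$ carry a simple pair of nonzero eigenvalues transversally into the right half-plane. All other eigenvalues of the reduced system have negative real part at $\eta_n$.

\subsection{Direction of the bifurcation}\label{sec:hopf}

In this subsection $\theta=2\pi/n$, $\eta=\eta_n$ and $s=s(\theta,\eta_n)$. The constants in $\Oc(\cdot)$ do not depend on $n$. On the centre manifold there is a complex coordinate $z$ with
\[
\dot z=sz+\ell z^2\bar z+\text{terms of order at least }4 .
\]
We use the Hopf theorem in the following form \cite{Kuz}. Under the spectral conditions just verified, suppose that $\re\ell<0$. Then, for $\eta$ slightly larger than $\eta_n$, there is a unique small periodic orbit. It is hyperbolic and attracting, and it attracts the non-constant orbits on the unstable manifold of the equilibrium.

In the variables $\varphi$, write \eqref{eq:Ra} as
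\[
\dot\varphi_x=\Fc(\varphi_x,\dots,\varphi_{x-m+1};\,H_0,\dots,H_{m-1};\,J,\eta),\qquad H_l=h_{x-l}^2 .
\]
The function $\Fc$ is analytic and does not depend on $n$. Let $\mathbf f(\theta,\eta)=\sum_le^{-il\theta}\,\partial\Fc/\partial H_l$, evaluated at the equilibrium. Let $\mathbf v^\dagger$ be the left eigenvector associated with $\Psi(\Xi)$, normalized by $\mathbf v^\dagger(\mathbf v)=1$. A subscript $0$ on $\mathbf f,\mathbf v,\mathbf v^\dagger$ denotes the value at $(0,\eta_0)$, which is real.

\begin{lem}\label{lem:f}
The real number $f_*=\mathbf v_0^\dagger(\mathbf f_0)$ is not zero.
\end{lem}

\begin{proof}
Otherwise $\Ac(\Xi_0)\varphi+\mathbf f_0=0$ for some real $\varphi\in\mathcal E$. Set $\varphi_x=t\varphi$ and $h_x^2=t$ for all $x$, keeping $J=g_*^2$ and $\eta=\eta_0$. Denote by a prime the derivative at $t=0$. As $J$ is frozen, $\Fc'=\Ac(\Xi_0)\varphi+\mathbf f_0=0$. So, to first order, $\nu_x$ is the invariant law of $G[\beta_x,h_x^2]$. By \eqref{eq:gf},
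\[
(\log g)'=-\varepsilon(\log\beta)'+\tfrac12\,\partial_h^2\log\gf(\beta_*,0).
\]
On the other hand, the formula for $\beta_x$ in \eqref{eq:Ra} gives
\[
(\log\beta)'=(1-\Xi_0)(\log g)'=-(\log g)'/\varepsilon .
\]
Hence $\partial_h^2\log\gf(\beta_*,0)=0$, which contradicts Lemma~\ref{lem:A}(iii).
\end{proof}

\begin{lem}\label{lem:ell}
Normalize $z$ so that $h_x=ze^{i\theta x}+\bar ze^{-i\theta x}$ to first order. Then, as $n\to\infty$,
\[
\ell=-\frac{4f_*^2}{3\gamma_3\theta^4}\bigl(1+\Oc(\theta)\bigr).
\]
\end{lem}

\begin{proof}
By translation invariance, the Taylor polynomial of the centre manifold has the form
\[
\varphi_x=\sum_{1\le a+b\le3}\varphi_{ab}\,z^a\bar z^be^{i(a-b)\theta x},\qquad
h_x=\sum_{1\le a+b\le3}h_{ab}\,z^a\bar z^be^{i(a-b)\theta x}.
\]
For $n\ge5$, we also have $\log(J/g_*^2)=J_{11}z\bar z$ up to third order. Exchanging $a$ and $b$ conjugates the coefficients. We insert these expansions in \eqref{eq:Ra}--\eqref{eq:Rc} and identify powers.

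\emph{Order $z$.} The vector $\varphi_{10}$ is a multiple of $\mathbf v$, and \eqref{eq:Rb} gives $(1-e^{-i\theta})h_{10}=(1+e^{-i\theta})S(\varphi_{10})$. Since $h_{10}=1$,
\[
\varphi_{10}=i\tan(\theta/2)\,\mathbf v=\Oc(\theta).
\]

\emph{Order $z\bar z$.} As $s+\bar s=0$, the triple $(\varphi_{11},J_{11},h_{11})$ solves the linearized equilibrium equations of the uniform mode, with a right-hand side $\Oc(1)$. Eliminating $J_{11}$ by \eqref{eq:Rb} leaves $\Ac(0)\varphi_{11}=\Oc(1)$. The matrix $\Ac(0)$ is invertible and independent of $n$. Together with \eqref{eq:Rc}, this shows that $\varphi_{11}$, $J_{11}$ and $h_{11}$ are $\Oc(1)$.

\emph{Order $z^2$.} The terms which are quadratic in $\varphi_{10}$ are $\Oc(\theta^2)$, so
\[
\bigl(2s-\Ac(\Xi(2\theta,\eta))\bigr)\varphi_{20}=\mathbf f(2\theta,\eta)+\Oc(\theta^2)=\mathbf f_0+\Oc(\theta).
\]
By \eqref{eq:s} and \eqref{eq:etan}, $2s-s(2\theta,\eta)=3\gamma_3\theta^2+\Oc(\theta^3)$. By Lemma~\ref{lem:spec}(b), the resolvent is $\Oc(1)$ on the complementary spectral subspace. Therefore
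\[
\varphi_{20}=\frac{f_*}{3\gamma_3\theta^2}\bigl(\mathbf v_0+\Oc(\theta)\bigr).
\]
Equation \eqref{eq:Rb} gives $(1-e^{-2i\theta})h_{20}=(1+e^{-2i\theta})\bigl(S(\varphi_{20})+\Oc(1)\bigr)$, whence
\[
h_{20}=\frac{f_*}{3i\gamma_3\theta^3}\bigl(1+\Oc(\theta)\bigr).
\]

\emph{Order $z^2\bar z$.} The coefficient of $z^2\bar ze^{i\theta x}$ in $h_x^2$ is $2h_{20}+2h_{11}$. The variables $H_l$ and $J$ have no first-order terms. So every contribution of the nonlinear part of $\Fc$ contains a factor $\varphi_{10}$ or $\varphi_{01}$. The largest one is bilinear in $(\varphi_{20},\varphi_{01})$, and is $\Oc(1/\theta)$. Thus
\[
\ell\,\varphi_{10}+\bigl(s-\Ac(\Xi(\theta,\eta))\bigr)\varphi_{21}=2h_{20}\,\mathbf f(\theta,\eta)+\Oc(1/\theta).
\]
Applying $\mathbf v^\dagger$ yields $i\ell\tan(\theta/2)=2f_*h_{20}\bigl(1+\Oc(\theta)\bigr)$, which is the claim.
\end{proof}

By Lemmas~\ref{lem:f} and~\ref{lem:ell}, $\re\ell<0$ for all large $n$.

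\subsection{Return to the mean-field equations}\label{sec:back}

Fix a large $n$, and then $\eta$ slightly larger than $\eta_n$. The reduced system has the following property.

\begin{itemize}
\item[(W)] There are an unstable hyperbolic equilibrium, an attracting hyperbolic periodic orbit, and an orbit going from the former to the latter.
\end{itemize}

Property (W) survives $C^1$-small perturbations. Indeed, the equilibrium, the periodic orbit and compact parts of the unstable manifold vary continuously, and a trapping neighbourhood of the periodic orbit remains in its basin.

By Fenichel's theorem, (W) holds for the system with instantaneous hops when $\Omega$ is large. Fix such an $\Omega$. A second application shows that (W) holds for the city \eqref{eq:city} when $\tau_1$ is small. Here we regard \eqref{eq:mf} as a polynomial system on the affine hull of $\Lambda_{U^*}$. At both steps the continued equilibrium is the uniform one, by local uniqueness. All entries of $\vec\pi$ are positive, so the connecting orbit lies in $\Lambda_{U^*}$ for large negative times. By forward invariance, the whole orbit and its limit cycle $\Cc$ lie in $\Lambda_{U^*}$.

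It remains to prove \eqref{eq:wave}. The rotation $x\mapsto x+1$ commutes with each of the three flows. By local uniqueness it preserves the periodic orbit, and so acts on it as a time shift by a multiple of $T/n$. Near the bifurcation, $\varphi_x(t)$ is to leading order $2\re\bigl(\varphi_{10}z(t)e^{i\theta x}\bigr)$, and $z$ turns clockwise because $\gamma_2>0$. The shift is therefore $-T/n$. By continuity it keeps this value under the two perturbations. This proves (ii).

\subsection{The stationary regime}\label{sec:stat}

We use an argument of Freidlin--Wentzell type \cite{FW}: going from $\vec\pi$ to $\Cc$ is much more likely than leaving $\Cc$.

Choose $\delta_0<\frac12\operatorname{dist}(\vec\pi,\Cc)$ and $t_0\ge1$ such that $\phi_{t_0}$ maps the $2\delta_0$-neighbourhood of $\Cc$ in $\Lambda_{U^*}$ into its $\delta_0/4$-neighbourhood. Let $W$ be the set of states of $\vec\alpha^N$ within distance $\delta_0$ of $\Cc$. Since $M_N/(nN)\to U^*$, estimate \eqref{eq:kurtz} gives $\kappa_0>0$ such that, for large $N$,
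\[
\Pb_{\vec\alpha}\bigl(\vec\alpha^N(t_0)\notin W\bigr)\le e^{-\kappa_0N},\qquad\vec\alpha\in W .
\]
For the stationary process and any integer $l\ge1$, it follows that
\begin{equation}\label{eq:flux}
\Pb\bigl(\vec\alpha^N(0)\notin W,\ \vec\alpha^N(lt_0)\in W\bigr)
=\Pb\bigl(\vec\alpha^N(0)\in W,\ \vec\alpha^N(lt_0)\notin W\bigr)\le le^{-\kappa_0N}.
\end{equation}

Trips from a station to itself have total rate $\Oc(1)$. Apart from these, $\vec\alpha^N$ has finitely many jumps $\zeta_i/N$, with rates $N\mathsf r_i(\vec\alpha)+\Oc(1)$, and $\mathsf r_i(\vec\pi)>0$.

The vectors $\zeta_i$ span the tangent space of $\Lambda_U$. To see this, let $(f_x)$ be a family of functions of the station state which is orthogonal to all of them. The ends of trips show that $f_x$ depends only on $R+V$. The starts of hops show that $f_x(k)-f_x(k-1)=f_{x+1}(k')-f_{x+1}(k'-1)$ for all $1\le k,k'\le K$. So the $f_x$ are affine in $R+V$ with a common slope, and $(f_x)$ is orthogonal to the tangent space.

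Let $\delta<\delta_0$ be small. Take a point $\vec\alpha'$ of the connecting orbit within $\delta$ of $\vec\pi$, and an integer $l$ such that $\phi_{lt_0-1}(\vec\alpha')$ is within $\delta_0/2$ of $\Cc$. Let $\vec\alpha$ be a state of the chain within $\delta$ of $\vec\pi$. Let $\omega(t)$, $0\le t\le1$, be the segment from $\vec\alpha$ to a point $\vec\alpha'+o(1)$ with the same mass as $\vec\alpha$. Along it, both $\dot\omega$ and the drift $\sum_i\mathsf r_i(\omega)\zeta_i$ are $\Oc(\delta)$. By the spanning property, there are functions $v_i(t)=\Oc(\delta)$ with
\[
\dot\omega=\sum_i\bigl(1+v_i(t)\bigr)\,\mathsf r_i(\omega)\,\zeta_i .
\]
Let $\widetilde\Pb$ be the law of the chain started from $\vec\alpha$ whose rates are multiplied by $1+v_i(t)$ during $[0,1]$. Its relative entropy with respect to $\Pb_{\vec\alpha}$ is at most $A\delta^2N$, where $A$ does not depend on $\delta$, $N$ or $\vec\alpha$. By the law of large numbers, the event $E=\{\vec\alpha^N(lt_0)\in W\}$ satisfies $\widetilde\Pb(E)\ge\frac12$ for large $N$, uniformly in $\vec\alpha$. The entropy inequality
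\[
\widetilde\Pb(E)\log\frac1{\Pb_{\vec\alpha}(E)}\le A\delta^2N+\log2
\]
then gives $\Pb_{\vec\alpha}(E)\ge\frac14e^{-2A\delta^2N}$. With \eqref{eq:flux}, we obtain
\[
\Pi^N\bigl(|\vec\alpha-\vec\pi|\le\delta\bigr)\le4l\,e^{-(\kappa_0-2A\delta^2)N}.
\]
Choosing $2A\delta^2<\kappa_0$ proves the bound in (iii).

Being unique, $\Pi^N$ is invariant under rotations. By \eqref{eq:kurtz}, its limit points are invariant under the flow. A Dirac limit would thus sit at a rotation-invariant equilibrium, that is at $\vec\pi$, and this has just been excluded.

Finally, the stations of a district are exchangeable. If two of them were asymptotically independent along a subsequence, the variances of the entries of the empirical law of that district would tend to zero. By rotation the same would hold in every district, and a further subsequence of $(\Pi^N)$ would have a Dirac limit. This completes the proof of Theorem~\ref{thm:main}. \hfill$\blacksquare$

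\section{When the fleet size determines the equilibrium}\label{sec:unique}

For uniform routing, mass conservation selects a single equilibrium. We show that this extends to two classes of cities. They correspond to the two ingredients isolated in Remark~\ref{rem:D}.

\subsection{Two classes of cities with a unique equilibrium}

\begin{thm}\label{thm:unique}
Consider any city, not necessarily homogeneous, and let $0<U<K<\infty$. System \eqref{eq:mf} has exactly one equilibrium in $\Lambda_U$ in each of the following cases:
\begin{itemize}
\item[(i)] the demand is reversible: $\varpi_x\lambda_{xy}=\varpi_y\lambda_{yx}$ for some positive vector $\varpi$;
\item[(ii)] mean durations depend only on the destination: $\tau_{xy}=\tau(y)$.
\end{itemize}
\end{thm}

\begin{proof}
The set $\Lambda_U$ is compact, convex and forward invariant, so it contains an equilibrium by Brouwer's theorem. Let $(c,d)$ and $(c',d')$ solve \eqref{eq:equil}. It suffices to show that, possibly after exchanging them, $p'\ge p$ and $q'\ge q$ in every district. Indeed, the two solutions have the same mass, so Lemma~\ref{lem:A}(ii) then forces equality.

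(i) The first equation of \eqref{eq:equil} reads
\[
\sum_x\varpi_x\lambda_{xy}c_xc_y\Bigl(\frac{q_x}{\varpi_x}-\frac{q_y}{\varpi_y}\Bigr)=0 .
\]
By the maximum principle, $q_x/\varpi_x$ is constant. Hence $t=\log(q'_x/q_x)$ does not depend on $x$, and we may assume $t\ge0$. Put $v_y=\log(d'_y/d_y)$ and $P_y=\log(p'_y/p_y)$, so that $P_y\in[\min v,\max v]$. Since $d=qC$, formula \eqref{eq:elast} and the mean value theorem give
\[
v_y=\varepsilon_F\,t+\varepsilon_R\,(t-P_y)+\varepsilon_V\cdot0,
\]
with the coefficients evaluated at an intermediate point.

Let $\operatorname{dist}$ denote the distance to $[0,t]$. It is convex and invariant under $v\mapsto t-v$. Therefore $\operatorname{dist}(v_y)\le\varepsilon_R\max_x\operatorname{dist}(v_x)$, with $\varepsilon_R<1$. It follows that every $v_y$ lies in $[0,t]$, and so $p'\ge p$.

(ii) Set $\mathsf c_y(a,b)=C(\tau(y)a,a/b)$ and $\mathsf d_y(a,b)=(a/b)\,\mathsf c_y(a,b)$. Every equilibrium satisfies $c_y=\mathsf c_y(a_y,b_y)$ and $d_y=\mathsf d_y(a_y,b_y)$. By \eqref{eq:elast},
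\begin{align*}
\mathrm d\log\mathsf c_y&=-(1-\varepsilon_F)\,\mathrm d\log a+\varepsilon_V\,\mathrm d\log b,\\
\mathrm d\log\mathsf d_y&=\varepsilon_F\,\mathrm d\log a-(1-\varepsilon_V)\,\mathrm d\log b .
\end{align*}
Let $\tilde c=\min(c,c')$ and $\tilde d=\max(d,d')$, with associated rates $\tilde a\ge a,a'$ and $\tilde b\le b,b'$. By monotonicity, $\mathsf c_y(\tilde a_y,\tilde b_y)\le\tilde c_y$ and $\mathsf d_y(\tilde a_y,\tilde b_y)\ge\tilde d_y$. Hence
\[
\tilde b_y\tilde d_y\le\tilde b_y\,\mathsf d_y(\tilde a_y,\tilde b_y)
=\tilde a_y\,\mathsf c_y(\tilde a_y,\tilde b_y)\le\tilde a_y\tilde c_y .
\]
The two extreme terms have the same sum over $y$, so all these inequalities are equalities.

Let $I=\{y:(\tilde a_y,\tilde b_y)\ne(a_y,b_y)\}$. If $y\in I$, strict monotonicity gives $\tilde c_y<c_y$ and $\tilde d_y>d_y$. Every $z$ with $\lambda_{yz}>0$ then belongs to $I$. By irreducibility, either $I$ is empty and $(\tilde c,\tilde d)=(c,d)$, or $I=\mathcal X$ and $(\tilde c,\tilde d)=(c',d')$. In both cases one of the two solutions has the larger $a$ and the smaller $b$ everywhere. It therefore has the larger $p$ and $q$.
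\end{proof}

\subsection{Homogeneous cities with many equilibria}

\begin{thm}\label{thm:many}
Let $1\le K<\infty$ and $\lambda,\mu>0$. There is $U^{**}>U^*$ with the following property. For every $U\in(U^*,U^{**})$ and every large enough $n$, some homogeneous city on $\Z/n\Z$, with request rate $\lambda$ and mean duration $1/\mu$, has at least $n$ equilibria in $\Lambda_U$ besides $\vec\pi$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:A}(i), the uniform equilibrium satisfies $0<\varepsilon_V-\varepsilon_F<2\varepsilon_R$ on an interval $(U^*,U^{**})$. Fix $U$ in it. We take all $\lambda_r$, $r\in\Z/n\Z$, positive with sum $\lambda$. Any positive probability vector $w$ is then realized by $\tau_r=\rho w_r/\lambda_r$.

On a mode $\theta\ne0$, the linearization of \eqref{eq:equil} consists of \eqref{eq:lin1} and \eqref{eq:lin2} with $s=0$, and $\Delta(\theta)\ne0$. It has a nonzero solution if and only if $\hat w(\theta)=y(\theta)$, where
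\[
y(\theta)=-\frac1{\varepsilon_R}\Bigl((\varepsilon_F+\varepsilon_R)\frac{\Delta(\theta)}{\overline{\Delta(\theta)}}+\varepsilon_V\Bigr).
\]
For hops alone, $\Delta/\overline\Delta=-e^{-i\theta}$. Put $\theta_1=2\pi/n$. Take $n$ large, and then $\lambda_1$ close to $\lambda$. Then $y(\theta_1)$ is close to $1-(\varepsilon_V-\varepsilon_F)/\varepsilon_R\in(-1,1)$, so it is interior to the convex hull of the $n$-th roots of unity. We can thus choose a positive $w$ with $\hat w(\theta_1)=y(\theta_1)$. A small change in its other Fourier coefficients ensures that $\hat w(\theta)\ne y(\theta)$ for $\theta\ne0,\pm\theta_1$.

For a real parameter $t$, consider \eqref{eq:equil} with an extra unknown $\zeta\in\mathbb C$ and an extra equation:
\[
p_x=\rho\Bigl(\sum_rw_rd_{x-r}+2\re\bigl(\zeta e^{i\theta_1x}\bigr)\Bigr),\qquad
\frac1n\sum_xd_xe^{-i\theta_1x}=t .
\]
One of the flow equations is redundant. We therefore have $2n+2$ real equations in as many unknowns. At $t=0$ they are solved by $\vec\pi$ and $\zeta=0$.

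The Jacobian at this point has a trivial kernel. On the modes $\pm\theta_1$, we get successively $\hat d=0$, $\hat c=0$ and $\zeta=0$. The other nonzero modes are excluded by the choice of $w$. On the uniform mode, \eqref{eq:lin2} shows that the relative variations $\hat d$ of $p$ and $\hat d-\hat c$ of $q$ have the same sign, so both vanish by the mass constraint.

The implicit function theorem gives a solution for small $t$. Its derivative at $t=0$ is the null vector of the modes $\pm\theta_1$, with $\zeta'(0)=0$. Hence $\zeta(t)=\Oc(t^2)$. For small $t\ne0$,
\[
w^t_r=w_r+\frac2n\re\Bigl(\frac{\zeta(t)}t\,e^{i\theta_1r}\Bigr)
\]
is a positive probability vector, and $\rho\sum_rw_r^td_{x-r}=p_x$. So $(c,d)$ is an equilibrium of the homogeneous city defined by $w^t$. The Fourier coefficient of $d$ at $\theta_1$ is not zero, so the $n$ rotations of this equilibrium are distinct and differ from $\vec\pi$.
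\end{proof}

\appendix
\section{Monotonicity properties of the product form}

Recall from \eqref{eq:gf} that $\gf=\gf_K(\beta,h)=e^hC_K(p,q)$, with $p=\beta e^h$ and $q=e^{2h}$. By \eqref{eq:elast},
\begin{equation}\label{eq:dg}
\mathrm d\log\gf=-\varepsilon_R\,\mathrm d\log\beta+(\varepsilon_F-\varepsilon_V)\,\mathrm dh .
\end{equation}
Positivity in (i) below is a classical property of closed Jackson networks, and the monotonicity in (ii) is Property~3 of \cite{BF}. We include a short proof of both.

\begin{lem}\label{lem:A}
Let $K\ge1$ and $p,q,\beta>0$.
\begin{itemize}
\item[(i)] The numbers $\varepsilon_F,\varepsilon_R,\varepsilon_V$ are positive, and $\varepsilon_F-\varepsilon_V$ has the sign of $1-q$.
\item[(ii)] $\E_K(R+V)$ has positive partial derivatives in $p$ and $q$.
\item[(iii)] $\partial_h^2\log\gf(\beta,0)<0$.
\end{itemize}
\end{lem}

\begin{proof}
Extend all sequences by $0$ to negative indices. Let $(Y_l)_{l\ge0}$ be positive, with $Y_{l-1}/Y_l$ strictly increasing. Let $Y'$ be its convolution with $(q^l)$, so that $Y'_l=qY'_{l-1}+Y_l$. Then
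\[
t_l=\frac{Y'_{l-1}}{Y_l}=\sum_{i\ge1}q^{i-1}\frac{Y_{l-i}}{Y_l}
\]
is strictly increasing, and so is $Y'_{l-1}/Y'_l=t_l/(1+qt_l)$. The sequence $(Z_l)$ is the convolution of $(p^l/l!)$ with $(q^l)$ and with $(1)$. Hence $0=C_0<C_1<C_2<\cdots$.

We have
\[
\E_KR=pC_K,\qquad\E_KF=\sum_{i\ge1}\frac{Z_{K-i}}{Z_K},\qquad
\E_KV=\sum_{i\ge1}q^i\frac{Z_{K-i}}{Z_K},
\]
where $Z_{K-i}/Z_K=C_K\cdots C_{K-i+1}$ for $i\le K$. The differences $D_i=Z_{K-i}/Z_K-Z_{K-1-i}/Z_{K-1}$ are therefore nonnegative, and $D_1>0$. Now
\[
\varepsilon_R=pD_1,\qquad\varepsilon_F=\sum_iD_i,\qquad\varepsilon_V=\sum_iq^iD_i,
\]
which proves (i).

By (i) and \eqref{eq:elast}, each $C_l$ with $l\ge1$ has negative derivatives in $p$ and $q$. So does $\E_KF=K-\E_K(R+V)$, which proves (ii).

Finally, \eqref{eq:dg} gives $\partial_h\log\gf=\sum_i(1-e^{2ih})D_i$. Its derivative at $h=0$ is $-2\sum_iiD_i<0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
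The equation $p=\rho qC$ is equivalent to $\beta=\rho\,\gf(\beta,h)$. Since $\gf$ is positive and decreasing in $\beta$, it has a unique solution $\beta(h)$. By \eqref{eq:dg},
\[
\frac{d\log\beta}{dh}=\frac{\varepsilon_F-\varepsilon_V}{1+\varepsilon_R}\in(-1,1).
\]
Thus $p=\beta e^h$, $d=p/\rho$ and $q$ have positive derivatives in $h$. By Lemma~\ref{lem:A}(ii), so does $U$. As $p\le\rho\min(1,q)$, the fleet size $U$ runs through $(0,K)$ when $h$ runs through $\mathbb R$. In particular the uniform equilibrium is unique, and $\partial_U\log d>0$.

The throughput is $\lambda cd=\lambda\gf^2=\lambda\beta^2/\rho^2$. By Lemma~\ref{lem:A}(i), its derivative in $h$ has the sign of $-h$. This proves the first assertion.

For $K\ge2$,
\[
\Pb_K(V>0,F>0)=qC_KC_{K-1}=\beta\,\gf_{K-1}(\beta,h)/\rho .
\]
Denote by primes the coefficients at capacity $K-1$. By \eqref{eq:dg}, the logarithmic derivative of this probability is
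\[
(1-\varepsilon'_R)\frac{d\log\beta}{dh}+(\varepsilon'_F-\varepsilon'_V).
\]
Both terms have the sign of $-h$, which proves the second assertion.
\end{proof}

\end{document}
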